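# An Elementary Proof of the Polynomial Policy Hierarchy Theorem for Full-Dimensional Convex Quadratic Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

***Abstract*—Bertsimas, Iancu and Parrilo introduced a hierarchy of semidefinite programs that computes polynomial disturbance-feedback policies for constrained linear systems with convex, piecewise affine costs. Their main theorem concerns uncertainty sets that are defined by finitely many convex quadratic inequalities and have nonempty interior. It states that the worst-case bounds are then nonincreasing along the hierarchy, and never exceed the bound from the standard robust program for affine policies. The original proof rests on the nonlinear Farkas lemma. We give a self-contained proof that removes the inequalities one at a time and takes each multiplier to be the infimum of a ratio. It needs no separation theorem, duality, optimality conditions or compactness. We also reprove, by averaging, their result that multi-affine policies are optimal for scalar interval disturbances.**

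***Index Terms*—Affine policies, Farkas lemma, robust optimization, semidefinite programming, sums of squares.**

## I. Introduction

Sequential decisions under uncertainty are often made tractable by fixing the functional form in which controls may depend on past disturbances. Affine rules are the usual choice [2], [3]. Bertsimas, Iancu and Parrilo [1] proposed polynomial rules, with feasibility certified by sums of squares (SOS). Since such certificates are only sufficient for feasibility, one has to show that they do not exclude solutions already available with affine rules.

The setting is the linear system

$$x_{k+1}=A_kx_k+B_ku_k+C_kw_k,\qquad k=0,\dots,T-1, \tag{1}$$

with known initial state $x_0$. The disturbance $w_k$ is observed after the control $u_k$ is chosen, and belongs to

$$\mathcal W_k=\{w\in\mathbb R^{n_w}: g_j(w)\ge 0,\ j\in\mathcal J_k\}, \tag{2}$$

where the $g_j$ are polynomials and $\mathcal J_k$ is finite. With the convention $u_T=0$, the constraints and stage costs for $k=0,\dots,T$ are

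$$E_x(k)x_k+E_u(k)u_k\le f_k, \tag{3}$$

$$h_k(x_k,u_k)=\max_{i\in\mathcal I_k}c_{k,i}(x_k,u_k), \tag{4}$$

where the $c_{k,i}$ are finitely many affine functions.

Theorem 1 of [1] shows that nothing is lost when the sets (2) are given by convex quadratic inequalities and have nonempty interior. Its proof obtains multipliers from the nonlinear Farkas lemma [4, Prop. 3.5.4], a result that goes back to Slater [5] and to Fan, Glicksberg and Hoffman [6], and is normally proved by separating convex sets. Later, Xu and Hanasusanto [7] related the first two levels of the hierarchy to S-lemma and copositive approximations.

The ideas we use also have a history. Placing a scalar between two families of ratios is the one-dimensional extension step of the Hahn–Banach theorem, due to Helly [8]. Induction on the number of inequalities appears in Kneser's proof of the minimax theorem [9] and in Bartl's proof of the linear Farkas lemma [10]. Basu, Martin and Ryan [11] derive Slater's theorem by Fourier–Motzkin elimination. The existence of the multipliers is classical, and we claim no priority for these devices.

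We offer two simplified arguments:

- We prove Theorem 1 of [1] under its original hypotheses, by one short induction. The only outside facts used are that a positive semidefinite matrix factors as $R^TR$, and that a nonzero polynomial cannot vanish on a nonempty open set.
- For scalar interval disturbances, we prove Theorem 2 of [1], on the optimality of multi-affine policies, without dynamic programming.

Section II defines the programs being compared. Section III explains the argument and states the main theorem. Section IV discusses other proofs and the interval case, and Section V concludes. Complete proofs are in the Appendix.

### Notation

We write $w_{[k]}=(w_0,\dots,w_{k-1})$ and $\mathcal W_{[k]}=\mathcal W_0\times\dots\times\mathcal W_{k-1}$. A function of the empty history $w_{[0]}$ is a constant. Commas stack column vectors. A *quadratic* is a polynomial of degree at most two, so affine functions are included.

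## II. Problem Description

A policy is a sequence of maps $u_k(w_{[k]})$, and it determines states $x_k(w_{[k]})$ through (1). It is *feasible* if (3) holds for all disturbances. Problem $(P)$ asks for a feasible policy that minimizes

$$\sup_{w_{[T]}\in\mathcal W_{[T]}}\ \sum_{k=0}^T h_k(x_k,u_k).$$

The approximation of degree $d\ge1$ in [1] has three kinds of decisions: controls $u_k$, bounds $\tilde h_k$ on the stage costs, and a bound $J\in\mathbb R$ on the total cost. Both $u_k$ and $\tilde h_k$ are polynomials in $w_{[k]}$ of degree at most $d$. By (1), so is $x_k$. The requirements are

$$\begin{aligned}
J-\textstyle\sum_{k=0}^T\tilde h_k&\ge0 &&\text{on }\mathcal W_{[T]},\\
\tilde h_k-c_{k,i}(x_k,u_k)&\ge0 &&\text{on }\mathcal W_{[k]},\quad 0\le k\le T,\ i\in\mathcal I_k,\\
f_k-E_x(k)x_k-E_u(k)u_k&\ge0 &&\text{on }\mathcal W_{[k]},\quad 0\le k\le T.
\end{aligned} \tag{5}$$

We call each scalar left-hand side a *slack*. It is a polynomial of degree at most $d$.

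Problem $(P_{\rm AFF})$ minimizes $J$ subject to (5), with $d=1$. Problem $(P_d)$ minimizes $J$ subject to each slack $p$ having a *certificate*

$$p=\sigma_0+\sum_{j=1}^m\sigma_jg_j,\qquad \sigma_0,\dots,\sigma_m\ \text{SOS}. \tag{6}$$

Here $g_1,\dots,g_m$ are the polynomials describing the relevant set $\mathcal W_{[k]}$, and each term in (6) has degree at most¹ $\hat d=\max(d,\max_j\deg g_j)$. The optimal values are denoted by $J^\star_{\rm AFF}$ and $J^\star_d$, and equal $+\infty$ for infeasible problems.

The following example shows what a comparison of these values has to establish.

*Example 1:* Take $T=1$, $x_1=w_0$, zero costs, and the single constraint $p(x_1)\ge0$, where $p$ is affine and nonnegative on $\mathcal W_0$. Then $J^\star_{\rm AFF}=0$, while $J^\star_1$ is finite only if $p$ has a certificate. Hence proving $J^\star_{\rm AFF}\ge J^\star_1$ requires a certificate for every such $p$.

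Some hypothesis on $\mathcal W_0$ is needed. For $\mathcal W_0=\{w\in\mathbb R:-w^2\ge0\}$ and $p(w)=w$, a certificate at $d=1$ would make $w+\lambda w^2$ nonnegative on $\mathbb R$ for some constant $\lambda$, which is impossible.

¹ In [1], $\sigma_0$ is allotted the largest degree allotted to the products $\sigma_jg_j$. The proof covers this convention too: that allowance is also nondecreasing in $d$, and the $\sigma_0$ we construct is constant unless some $\sigma_jg_j$ has degree two.

## III. Certificates by Removing One Constraint at a Time

Throughout this section, the $g_j$ are concave quadratics. This is the form that convex quadratic constraints take under the sign convention in (2).

### A. Choosing a Multiplier

Let $p$ be a convex quadratic that is nonnegative on $\{g_1\ge0,\dots,g_m\ge0\}$, a set with nonempty interior. To remove a nonzero constraint $g_m$, we subtract from $p$ the largest multiple of $g_m$ that keeps it nonnegative on this set. The coefficient is

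$$\lambda_m=\inf\left\{\frac{p(\xi)}{g_m(\xi)}:\ g_1(\xi)\ge0,\dots,g_{m-1}(\xi)\ge0,\ g_m(\xi)>0\right\}. \tag{7}$$

The key point is that $p-\lambda_mg_m$ is then nonnegative even where $g_m\ge0$ fails, provided the other constraints hold. It is also a convex quadratic, so the step can be repeated. After $m$ steps, what remains is nonnegative everywhere, and is therefore SOS. This is Lemma 1 in the Appendix.

For instance, let $g_1=1-\|\xi\|^2$ and $p=1-\xi_1$. The infimum (7) is $1/2$, although it is not attained, and the remainder is $p-\frac12g_1=\frac12\|\xi-e_1\|^2$, where $e_1$ is the first unit vector.

### B. Comparing the Hierarchy With Affine Policies

Applying this construction to each slack gives the main theorem of [1]. We record its first inequality as an equality, since the converse is immediate.

*Theorem 1:* Suppose that every $g_j$ in (2) is a concave quadratic and every $\mathcal W_k$ has nonempty interior. Then $(P_{\rm AFF})$ and $(P_1)$ admit the same feasible decisions $(u,\tilde h,J)$, and

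$$J^\star_{\rm AFF}=J^\star_1\ge J^\star_2\ge J^\star_3\ge\cdots.$$

*Proof:* See Appendix B. ∎

### C. Extensions

The proof covers two further situations without change.

1) The uncertainty sets may be unbounded, whereas [1] takes them to be compact.
2) The disturbances may be coupled across time, as long as each $\mathcal W_{[k]}$ is described by finitely many concave quadratics and has nonempty interior.

## IV. Other Approaches and the Interval Case

### A. Other Routes to the Multipliers

The proof in [1] is the only earlier proof of Theorem 1 known to us. It is brief because it quotes the nonlinear Farkas lemma, which by Example 1 holds the substance of the theorem. Written out in the standard way, that route has five steps:

1) Deduce from the interior hypothesis that some point satisfies all nontrivial constraints strictly.
2) Form the convex set of attainable constraint and objective levels in $\mathbb R^{m+1}$.
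3) Apply the supporting hyperplane theorem, itself usually proved by a projection and a compactness argument.
4) Determine the signs of the normal vector.
5) Use the strictly feasible point to exclude a vertical hyperplane.

Appendix A replaces these steps with the infimum (7) and a convexity inequality on one segment. The factorization of a nonnegative quadratic is common to both proofs.

One could instead substitute another elementary multiplier theorem into [1]. The short proofs of Farkas' lemma in [10], [12], [13] treat linear inequalities, and so do not directly cover ellipsoids. An elementary proof of the Karush–Kuhn–Tucker conditions, such as [14], would also require a minimizer, a constraint qualification, and a passage from gradients to a global inequality. The approach in [11] is closest to ours, since (7) amounts to eliminating one unknown from infinitely many linear inequalities. It proceeds through a general theory of semi-infinite linear programs, which we do not need.

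### B. Multi-Affine Policies for Interval Uncertainty

A polynomial is *multi-affine* if it is affine in each variable separately. For scalar disturbances ranging over compact intervals, Theorem 2 of [1] states that multi-affine policies of degree at most $T-1$ are optimal in $(P)$. This concerns $(P)$ itself, and does not assert that $(P_{T-1})$ is exact.

The proof in [1] first imports a reduction of $(P)$ to extreme disturbance sequences [15], and then interpolates. In Appendix C, we write the same interpolant as an expectation, so that Jensen's inequality gives the reduction and the optimality together. Related convex combinations of vertex decisions are used by Scokaert and Mayne [16] and by Bertsimas and Goyal [17]. Guigues, Juditsky and Nemirovski [18] study multi-affine rules with bounded memory and check their feasibility on vertex scenarios.

## V. Conclusion

For convex quadratic uncertainty sets with nonempty interior, the certificates at the first level of the hierarchy can be built one multiplier at a time, directly from the definition of convexity. Allowing the slack to be any convex quadratic, although only affine slacks occur in the theorem, is what lets the induction proceed.

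## Appendix

### A. Existence of Certificates

*Lemma 1:* Let $g_1,\dots,g_m$ be concave quadratics on $\mathbb R^N$ such that $W=\{\xi: g_1(\xi)\ge0,\dots,g_m(\xi)\ge0\}$ has nonempty interior. If a convex quadratic $p$ is nonnegative on $W$, then

$$p=\sigma_0+\sum_{j=1}^m\lambda_jg_j$$

for some constants $\lambda_j\ge0$ and some SOS polynomial $\sigma_0$.

*Proof:* We use induction on $m$.

If $m=0$, then $W=\mathbb R^N$. Write $p(\xi)=(1,\xi)^TQ(1,\xi)$ with $Q$ symmetric. By scaling, $v^TQv\ge0$ whenever the first entry of $v$ is nonzero, and by continuity this holds for all $v$. Thus $Q=R^TR$, and $p(\xi)=\|R(1,\xi)\|^2$ is SOS.

If $m\ge1$, put $g=g_m$, and let $V\supseteq W$ be the convex set defined by the first $m-1$ constraints. It suffices to find $\lambda\ge0$ with $p\ge\lambda g$ on $V$, because the induction hypothesis then applies to $V$ and the convex quadratic $p-\lambda g$.

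If $g$ is the zero polynomial, take $\lambda=0$. Otherwise $g$ does not vanish identically on the interior of $W$, so $V_+=\{a\in V:g(a)>0\}$ is a nonempty subset of $W$. Set

$$\lambda=\inf_{a\in V_+}\frac{p(a)}{g(a)}\in[0,\infty).$$

By definition, $p\ge\lambda g$ on $V_+$. Now let $b\in V$ have $g(b)\le0$. For any $a\in V_+$, put

$$\tau=\frac{g(a)}{g(a)-g(b)}\in(0,1],\qquad z=(1-\tau)a+\tau b\in V.$$

Concavity gives $g(z)\ge(1-\tau)g(a)+\tau g(b)=0$, so $z\in W$. Hence $0\le p(z)\le(1-\tau)p(a)+\tau p(b)$. Since $(1-\tau)/\tau=-g(b)/g(a)$, this says

$$p(b)\ge\frac{p(a)}{g(a)}\,g(b).$$

Letting $p(a)/g(a)$ tend to $\lambda$ yields $p(b)\ge\lambda g(b)$. ∎

### B. Comparison With Affine Policies

*Proof of Theorem 1:* Decisions and certificates allowed in $(P_d)$ are allowed in $(P_{d+1})$, so $J^\star_d\ge J^\star_{d+1}$. A slack with a certificate is nonnegative on its set, so decisions feasible in $(P_1)$ are feasible in $(P_{\rm AFF})$.

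Conversely, take decisions feasible in $(P_{\rm AFF})$. Each slack $p$ is affine and nonnegative on some $\mathcal W_{[k]}$. If $k=0$, it is a nonnegative constant, and hence a square. Otherwise, $\mathcal W_{[k]}$ is described by concave quadratics in $w_{[k]}$, and has nonempty interior because each of its factors does. Lemma 1 gives (6) with $\sigma_j=\lambda_j$ for $j\ge1$. The terms $\lambda_jg_j$ and $\sigma_0=p-\sum_j\lambda_jg_j$ have degree at most $\max(1,\max_j\deg g_j)=\hat d$. The decisions are therefore feasible in $(P_1)$. ∎

### C. Optimality of Multi-Affine Policies

*Theorem 2:* Let $n_w=1$ and $\mathcal W_k=[\underline w_k,\overline w_k]$ for all $k$. For every feasible policy, there is a feasible multi-affine policy of degree at most $T-1$ whose worst-case cost is no larger. If the optimal value of $(P)$ is finite, such a policy attains it.

*Proof:* Let $u$ be a feasible policy with states $x$. Given $w_{[T]}\in\mathcal W_{[T]}$, take independent random variables $v_t\in\{\underline w_t,\overline w_t\}$ with $\mathbb E\,v_t=w_t$, and define

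$$\hat u_k(w_{[k]})=\mathbb E\,u_k(v_{[k]}).$$

The probabilities of the values of $v_t$ are affine in $w_t$. By independence, $\hat u_k$ is multi-affine in $w_{[k]}$, of degree at most $k\le T-1$.

Taking expectations in (1) shows, by induction on $k$, that the states under $\hat u$ are $\hat x_k(w_{[k]})=\mathbb E\,x_k(v_{[k]})$. Taking expectations in (3) shows that $\hat u$ is feasible. By Jensen's inequality,

$$\sum_k h_k(\hat x_k,\hat u_k)\le\mathbb E\sum_k h_k\big(x_k(v_{[k]}),u_k(v_{[k]})\big),$$

and the right-hand side is at most the largest cost of $u$ over sequences of endpoints. This proves the first claim.

The argument used only the values and feasibility of $u$ on sequences of endpoints. So $(P)$ has the same optimal value as the problem restricted to those finitely many sequences. By (4), the restricted problem is a linear program, and it attains its value when that value is finite. Averaging an optimal solution as above gives the required policy. ∎
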